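\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\off}{\mathsf{offset}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\pos}{\mathsf{pos}}
\newcommand{\diff}{\mathsf{diff}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\G}{\mathcal{G}}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}
\newtheorem{lm}{Lemma}

\title{The Number of Iterations of Objective Improvement\\ for Discounted Payoff Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Objective improvement solves discounted payoff games symmetrically, and the bound given by its authors on the number of iterations is the number of joint strategies. We show that, on sharp games with $n$ vertices and a uniform discount factor, the worst case is $2^{\Theta(n)}$ for every greedy local improvement rule with unit offset factors. The lower bound needs no greediness. It holds for every rule that may switch up to $(\frac12-\varepsilon)n$ edges, or look that many base changes ahead, even if the rule chooses new offset factors in each iteration from a range fixed before the game. For sharp games of out-degree two, the constant $\frac12$ is optimal. Inner point versions that keep the error within a prescribed multiple of its initial value need exponentially many steps, too.
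\end{abstract}

\section{Introduction}

In a discounted payoff game, a maximiser and a minimiser steer a token through a weighted directed graph and compete over the discounted sum of the weights it passes. Parity games and mean-payoff games reduce to these games~\cite{Pur95,ZP96,Jur98}, which links them to model checking and synthesis.

The classic ways to solve them are value iteration and strategy improvement. Kozachinskiy's polyhedral value iteration takes $n^{O(1)}(2+\sqrt2)^n$ operations for a uniform discount factor~\cite{Koz21}. More recently, OpenAI's price search has led to polynomial-time algorithms~\cite{OAI26,Fea26,LXF26}. Their exponents are large: the bounds recorded in~\cite{Com26} have degree about $40$ already for parity games. It therefore remains of interest whether a simple pivoting method can be efficient.

For strategy improvement, exponential lower bounds have been proved one rule at a time~\cite{Fri11,Mei26,QY26}. No such bound can cover all rules, as it is folklore that at most $n$ well chosen improving switches always reach an optimal strategy. There are also lower bounds for particular complementarity algorithms~\cite{FJS10}, and for the condition numbers that govern two inner point methods~\cite{HI13}.

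Dell'Erba, Dumas, and Schewe~\cite{DDS23,DDS24} introduced a symmetric alternative, \emph{objective improvement}. It keeps one inequation for each edge, minimises the sum of the offsets of the edges selected by a joint strategy, and then moves to a strategy with a smaller minimum. Their main result is that this terminates with the valuation of the game. They find better strategies by local improvements or at a neighbouring corner of the polyhedron, after perturbing the weights and multiplying the offsets by random factors. The bound they give is the number of joint strategies, which can be $n^n$. They ask for non-trivial upper and lower bounds for pivoting rules, and whether the method can be turned into an inner point method.

The key contribution of this paper is to strengthen their termination result to bounds that hold for all local rules at once and match up to the constant in the exponent.
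\begin{itemize}
\item With $q$ distinct discount factors, every greedy run with fixed offset factors ends within $2(33q)^n$ iterations, whatever the out-degrees, weights, and discount factors are (Theorem~\ref{thm:upper}).
\item There are sharp games of out-degree two with a uniform discount factor in which, from a suitable initial strategy, \emph{every} run with $(\frac12-\varepsilon)n$-local updates has $2^{\Omega(n)}$ iterations (Theorem~\ref{thm:lower}). Such updates include local improvements and moves to neighbouring corners. The offset factors may change in every iteration within any range $[1,R]$ given before the game. With two discount factors, the bound holds from most initial strategies, provided that the first update is greedy.
\item On an explicit family of games, a polygonal path from a suitable inner point needs $2^{n/2-3}/n$ segments to divide the error by four, if the error may not grow by more than a given factor $R$ on the way (Theorem~\ref{thm:inner}).
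\item Both restrictions in Theorem~\ref{thm:lower} are needed. In sharp games of out-degree two, $(\frac12+\varepsilon)n$ switches per update always admit a run of at most $2+1/\varepsilon$ iterations, and unrestricted factors admit a run of at most two iterations in every game (Theorems~\ref{thm:half} and~\ref{thm:factors}). These are existence statements.
\end{itemize}
These results concern the objective improvement method. They do not yield a solver that is faster than the polynomial-time algorithms cited above.
\medskip

\noindent\textbf{Organisation of the Paper.}
Section~\ref{sec:prelims} fixes the notation, and Section~\ref{sec:outline} explains the lower bound on a small example. Section~\ref{sec:general} describes the algorithm and proves the upper bound. Section~\ref{sec:choose} proves the lower bounds and shows where they stop. Section~\ref{sec:discuss} concludes.

\section{Preliminaries}
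\label{sec:prelims}

A \emph{discounted payoff game} (DPG) $\G=(V_{\min},V_{\max},E,w,\lambda)$ consists of a directed graph without sinks on the disjoint union $V$ of $V_{\min}$ and $V_{\max}$, with a weight $w_e\in\mathbb R$ and a discount factor $\lambda_e\in[0,1)$ for each edge $e$. We write $n=|V|$. A \emph{joint strategy} $\sigma$ selects an outgoing edge $\sigma(v)$ at each vertex $v$, and $\dist(\sigma,\sigma')$ is the number of vertices at which $\sigma$ and $\sigma'$ differ.

Let $\chi(v)=1$ on $V_{\max}$ and $\chi(v)=-1$ on $V_{\min}$. For a valuation $x\in\mathbb R^V$ and an edge $e=(v,v')$, put
\[
\off(x,e)=\chi(v)\bigl(x(v)-w_e-\lambda_e x(v')\bigr).
\]
The polyhedron $H$ consists of the valuations for which all offsets are non-negative. An edge is \emph{sharp} at $x$ if its offset is $0$. For $x\in H$, let $\err_v(x)$ be the least offset of an edge leaving $v$, and call $\err(x)=\sum_v\err_v(x)$ the \emph{error} of $x$. The valuation $\val(\G)$ of the game is the only point of $H$ with error $0$, and a joint strategy is \emph{co-optimal} if all its edges are sharp there~\cite{ZP96,DDS23}.

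A \emph{basis} of $x\in H$ is a set of $n$ edges that are sharp at $x$ and whose equations determine $x$. Points that have a basis are the \emph{corners} of $H$. The game is \emph{sharp} if exactly $n$ edges are sharp at each corner. The edges of a joint strategy give independent equations, so $H$ contains no line, and every linear program over $H$ that is bounded has an optimal corner.

For positive \emph{offset factors} $\alpha=(\alpha_e)_{e\in E}$, the objective function of $\sigma$ is
\[
f^\alpha_\sigma(x)=\sum_{v\in V}\alpha_{\sigma(v)}\,\off(x,\sigma(v)).
\]
We omit $\alpha$ when all factors are $1$. The minimum of $f^\alpha_\sigma$ over $H$ is $0$ exactly if $\sigma$ is co-optimal. A strategy $\sigma'$ is \emph{better} than $\sigma$ for $\alpha$ if $\min_H f^\alpha_{\sigma'}<\min_H f^\alpha_\sigma$. For factors in $[1,R]$, we have
\begin{equation}\label{eq:sandwich}
\err(x)\le f_\sigma(x)\le f^\alpha_\sigma(x)\le R f_\sigma(x)\qquad\text{for all }x\in H.
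\end{equation}

\section{Outline and Motivation Example}
\label{sec:outline}

Take a maximiser vertex $a_0$ and a minimiser vertex $b_0$, each with only a self-loop of weight $0$, and a discount factor $\lambda$ close to $1$. With $t=x(a_0)-x(b_0)$, their offsets add up to $(1-\lambda)t$. The algorithm has to bring $t$ down to $0$, but gains very little by doing so.

Now add a maximiser vertex $a_1$ and a minimiser vertex $b_1$, each with an edge of weight $-4$ to $a_0$ and an edge of weight $0$ to $b_0$. Neglecting the discount, if both have a sharp edge, then $x(a_1)-x(b_1)=|t-4|$. A second such pair on top of the first, with weight $-2$, gives the difference $\bigl||t-4|-2\bigr|$. The sharp edges depend on two signs:
\[
\begin{array}{c|cccc}
t & (0,2)&(2,4)&(4,6)&(6,8)\\ \hline
t-4 & -&-&+&+\\
|t-4|-2 & +&-&-&+
\end{array}
\]
Each further pair doubles the number of columns. We call this structure a \emph{ladder}. A strategy that fits no value of $t$ pays far more than $(1-\lambda)t$, so a run that has reached one of the columns can only move to strategies that fit some $t$.

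One ladder does not stop a clever rule, since changing the first sign leads from the last column directly to the first. We therefore attach a constant number of ladders with different periods to the same $a_0$ and $b_0$. For a random choice of periods and phases, strategies that fit distant values of $t$ differ at almost half of the vertices, or more. Smaller updates can then decrease $t$ only slightly.

Repeated folding is familiar from Klee--Minty cubes~\cite{KM72} and from Telgarsky's sawtooth functions~\cite{Tel16}. Improving paths without nearby shortcuts are known from long path problems in local search~\cite{HGD94}.

\section{General Objective Improvement}
\label{sec:general}

A \emph{run} starts with a joint strategy $\sigma_0$. Iteration $i=0,1,\ldots$ has three steps.
\begin{enumerate}
\item Choose offset factors $\alpha_i$, and compute a corner $x_i$ that minimises $f^{\alpha_i}_{\sigma_i}$ over $H$.
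\item If $f^{\alpha_i}_{\sigma_i}(x_i)=0$, return $x_i$, which is then $\val(\G)$.
\item Otherwise, update $\sigma_i$ to a strategy $\sigma_{i+1}$ that is better for $\alpha_i$.
\end{enumerate}
With fixed factors, this is the algorithm of~\cite{DDS23}. We classify updates as follows, writing $\alpha$ for $\alpha_i$.

A \emph{local improvement} is a strategy $\sigma$ with $f^\alpha_\sigma(x_i)<f^\alpha_{\sigma_i}(x_i)$. An update is \emph{greedy} if $\sigma_{i+1}$ minimises $\sigma\mapsto f^\alpha_\sigma(x_i)$ whenever a local improvement exists. It is \emph{$s$-local} if at least one of the following holds:
\begin{itemize}
\item[(L1)] $\dist(\sigma_i,\sigma_{i+1})\le s$;
\item[(L2)] $f^\alpha_{\sigma_{i+1}}(x')\le f^\alpha_{\sigma_i}(x_i)$ for some $x'\in H$ at which all but at most $s$ edges of a basis of $x_i$ are sharp.
\end{itemize}
Local improvements, and the exchanges of edges of equal offset in \cite[Lemma~2]{DDS23}, are $0$-local, however many edges they switch. The updates from neighbouring valuations in \cite[Theorem~2]{DDS23} are $1$-local. We place no restriction on how an update is found.

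The upper bound comes from counting corners by the degrees of their bases, as has been done for dual transportation polyhedra~\cite{BR84}.

\begin{thm}\label{thm:upper}
If a DPG has $n$ vertices and $q$ distinct discount factors, then $H$ has at most $(33q)^n$ corners. Every run with fixed offset factors and greedy updates returns $\val(\G)$ within $2(33q)^n$ iterations.
\end{thm}
\begin{proof}
A corner with basis $B$ is the only minimiser over $H$ of $\sum_{e\in B}\off(\cdot,e)$. It is therefore determined by the linear part of this function, which in turn is determined by two lists. The first gives the number of edges of $B$ that leave each vertex. The second gives the number of edges of $B$ for each combination of target, discount factor, and owner of the source. Both lists sum to $n$, so the number of corners is at most
\[
\binom{2n-1}{n}\binom{2qn+n-1}{n}\le 4^n\bigl(\mathrm e(2q+1)\bigr)^n\le(33q)^n .
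\]

Let $m_i=f^\alpha_{\sigma_i}(x_i)$, which strictly decreases with $i$. A greedy update ensures $m_{i+1}\le f^\alpha_\sigma(x_i)$ for all $\sigma$, whether or not there is a local improvement. If $x_j=x_i$ for some $j\ge i+2$, then $m_j=f^\alpha_{\sigma_j}(x_i)\ge m_{i+1}>m_j$, a contradiction. Hence no corner occurs more than twice.
\end{proof}

\section{Choosing Better Strategies}
\label{sec:choose}

We show that no way of choosing local updates avoids exponentially long runs. We first define the games (Section~\ref{ssec:ladders}). We then show that a small error ties the strategy to one parameter (Section~\ref{ssec:small}), and that distant parameters force distant strategies (Section~\ref{ssec:code}). The lower bounds follow in Sections~\ref{ssec:local} and~\ref{ssec:inner}, and their limits in Section~\ref{ssec:limits}.

\subsection{Ladder Games}
\label{ssec:ladders}

Fix integers $k\ge3$, $L\ge1$, and $R\ge1$, and put
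\[
M=2^k,\qquad N=M^2/4,\qquad T=\{0,1,\ldots,8N\},\qquad n=2Lk+2 .
\]
A ladder is specified by a \emph{period} $\omega\in\{M,\ldots,2M-1\}$ and a \emph{phase} $\psi\in\{0,\ldots,N-1\}$. They define the integers $c_1=\omega M/2-\psi\ge N+1$ and $c_j=\omega M2^{-j}$ for $2\le j\le k$, and the real functions
\[
U_0(t)=t,\qquad S_j(t)=U_{j-1}(t)-c_j,\qquad U_j(t)=|S_j(t)|\qquad(1\le j\le k).
\]
Each $S_j$ is $1$-Lipschitz and maps integers to integers.

\begin{lm}\label{lem:fold}
The following hold for every ladder.
\begin{enumerate}
\item For each $t$, at most one of $S_1(t),\ldots,S_k(t)$ is zero.
\item For $t+\psi>\omega(M-1)$, and so for $t\ge 8N$, all $S_j$ are positive and increasing.
\item There is a bijection $\Gamma\colon\{0,\ldots,M-1\}\to\{+,-\}^k$, independent of $\omega$ and $\psi$, such that the signs of $S_1(t),\ldots,S_k(t)$ form the word $\Gamma(i)$ whenever $i\omega<t+\psi<(i+1)\omega$.
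\end{enumerate}
\end{lm}
\begin{proof}
If $S_j(t)=0$, then the subsequent values are $-c_{j+1},c_{j+2},\ldots,c_k$, which shows~(1). In the range of~(2), induction gives $S_j(t)=t+\psi-\omega M+\omega M2^{-j}$.

For (3), the signs depend only on $(t+\psi)/\omega$, and $S_j(t)=0$ forces this ratio to be an integer. So the word is constant on each of the $M$ intervals. Given signs $s_1,\ldots,s_k$, put $y_k=\omega/2$ and $y_{j-1}=\omega M2^{-j}+s_jy_j$. Then $0<y_j<\omega M2^{-j}$ for all $j$, the number $y_0$ is not a multiple of $\omega$, and $t=y_0-\psi$ has the given signs. Thus $\Gamma$ is onto, and hence bijective.
\end{proof}

A \emph{ladder game} has $L$ ladders and two discount factors $\lambda,\mu\in(0,1)$, possibly equal. With $\eta=\mu^k/8$, we require
\begin{equation}\label{eq:lambda}
8N(1-\lambda)\le\frac{\eta}{2R}.
\end{equation}
The \emph{roots} $a_0\in V_{\max}$ and $b_0\in V_{\min}$ are shared by all ladders. Each has only a self-loop, with weight $0$ and discount factor $\lambda$. Every ladder has its own vertices $a_j\in V_{\max}$ and $b_j\in V_{\min}$ on the levels $j=1,\ldots,k$. Both have a \emph{left} edge to $a_{j-1}$ with weight $-\mu^jc_j$ and a \emph{right} edge to $b_{j-1}$ with weight $0$, all with discount factor $\mu$. Finally, we allow each weight to be changed by an arbitrary amount of absolute value at most
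\[
\zeta=\frac{(1-\lambda)\eta}{2n^2R}.
\]

The uniform choice
\begin{equation}\label{eq:uniform}
\lambda=\mu=1-\frac1{64M^2R}
\end{equation}
satisfies \eqref{eq:lambda}, because it gives $\mu^k\ge\frac12$.

The permitted noise suffices to make the game sharp. If $n+1$ given edges are sharp at one point, then their weights satisfy a fixed non-trivial linear equation. There are fewer than $4^n$ sets of edges. On a grid with $4^n+1$ equally spaced admissible values for each weight, each such equation holds for at most a fraction $1/(4^n+1)$ of the points, so some grid point satisfies none of them.

\subsection{Valuations with Small Error}
\label{ssec:small}

Working upwards from the roots, we see that $x\mapsto(\err_v(x))_{v\in V}$ is a bijection from $H$ to the non-negative orthant. Put
\[
t(x)=\frac{\err_{a_0}(x)+\err_{b_0}(x)}{1-\lambda}\ge0,
\]
and let the \emph{position} $\pos(x)$ be an element of $T$ nearest to $t(x)$. For $\tau\in T$, let $x^\tau\in H$ be the point with $\err_{a_0}=(1-\lambda)\tau$ and all other errors zero. Then $t(x^\tau)=\tau$ and $x^0=\val(\G)$.

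For a non-root vertex $v$, let $\diff_v(x)$ be the value $w_e+\mu x(v')$ of its left edge $e=(v,v')$ minus the corresponding value of its right edge. One of the two edges has offset $\err_v(x)$, and the other has offset $\err_v(x)+|\diff_v(x)|$. If $\diff_v(x)>0$, the former is the left edge for the maximiser and the right edge for the minimiser.

\begin{lm}\label{lem:track}
Let $x\in H$, and let $\err'(x)$ be the sum of the errors of the non-root vertices. Every vertex $v$ on level $j$ of a ladder satisfies
\[
\bigl|\diff_v(x)-\mu^jS_j(t(x))\bigr|\le\err'(x)+\frac{\eta}{2nR}.
\]
\end{lm}
\begin{proof}
Write $t=t(x)$, $u_j=x(a_j)-x(b_j)$, $D_j=\mu u_{j-1}-\mu^jc_j$, and $\delta_j=|u_j-\mu^jU_j(t)|$. The self-loops give $\delta_0\le2\zeta/(1-\lambda)$. Moreover, $|D_j-\mu^jS_j(t)|=\mu\delta_{j-1}$ and $|\diff_v(x)-D_j|\le2\zeta$.

Now $x(a_j)$ is the larger of its two edge values plus its error, while $x(b_j)$ is the smaller of its two edge values minus its error. Hence $u_j$ differs from $|D_j|$ by at most $2\zeta+\err_{a_j}(x)+\err_{b_j}(x)$, and
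\[
\delta_j\le\delta_{j-1}+2\zeta+\err_{a_j}(x)+\err_{b_j}(x).
\]
Summing up bounds the quantity in the lemma by $\err'(x)+2k\zeta+2\zeta/(1-\lambda)\le\err'(x)+n\zeta/(1-\lambda)$.
\end{proof}

For $\tau\in T$, we define a joint strategy $\sigma^\tau$. In each ladder, if $S_j(\tau+\frac12)>0$, then $a_j$ takes its left edge and $b_j$ its right edge; otherwise both choices are reversed. The vertices $a_j,b_j$ are \emph{tied at $\tau$} if $S_j(\tau)=0$. By Lemma~\ref{lem:fold}, at most $2L$ vertices are tied at $\tau$. On the other levels, $S_j(\tau)$ and $S_j(\tau+\frac12)$ have the same sign. A strategy \emph{fits $\tau$} if it agrees with $\sigma^\tau$ at all vertices that are not tied at $\tau$.

\begin{lm}\label{lem:fit}
The following hold in every ladder game.
\begin{enumerate}
\item Let $x\in H$ with $\err(x)\le\eta$, and let $\tau=\pos(x)$. If a vertex $v$ on level $j\ge1$ is not tied at $\tau$, then $\diff_v(x)$ has the sign of $S_j(\tau)$, and the edge of $v$ other than $\sigma^\tau(v)$ has an offset greater than $\eta$. In particular, every $\sigma$ with $f_\sigma(x)\le\eta$ fits $\tau$.
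\item If $\sigma$ fits some $\tau\in T$, then $\min_Hf_\sigma\le\eta/R$.
\end{enumerate}
\end{lm}
\begin{proof}
For (1), $S_j(\tau)$ is a non-zero integer. Either $|t(x)-\tau|\le\frac12$, or $t(x)>\tau=8N$ and Lemma~\ref{lem:fold}(2) applies. In both cases, $\mu^jS_j(t(x))$ has the sign of $S_j(\tau)$ and absolute value at least $\mu^k/2=4\eta$. By Lemma~\ref{lem:track}, $\diff_v(x)$ has the same sign and absolute value greater than $\eta$.

For (2), we evaluate $f_\sigma$ at $x^\tau$. The roots contribute $(1-\lambda)\tau\le\eta/(2R)$ by \eqref{eq:lambda}. The other vertices that are not tied contribute $0$ by (1). Each tied vertex contributes at most $\eta/(2nR)$ by Lemma~\ref{lem:track}.
\end{proof}

Together, the two parts show that $\min_Hf_\sigma$ never lies in $(\eta/R,\eta]$. This gap prevents a run from building up a large error by repeatedly changing its offset factors.

\subsection{Making Distant Strategies Differ}
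\label{ssec:code}

We now choose the periods and phases.

\begin{lm}\label{lem:code}
Let $0<\beta<\frac12$, $L=\lceil5/\beta^2\rceil$, and $\Delta=M^{2-\beta^2}$. If $2^k>96^L$, then there are periods and phases such that, for all $\tau,\tau'\in T$ with $\tau'\le N$ and $\tau-\tau'\ge\Delta$,
\[
\dist(\sigma^\tau,\sigma^{\tau'})>\bigl(\tfrac12-\beta\bigr)(n-2).
\]
\end{lm}
\begin{proof}
Draw all periods and phases independently and uniformly. Fix $\tau$ and $\tau'$, and put $d=\tau-\tau'\le2M^2$. For one ladder and a set $Z\subseteq\{1,\ldots,k\}$, we count the pairs $(\omega,\psi)$ for which $\sigma^\tau$ and $\sigma^{\tau'}$ differ exactly on the levels in $Z$. As $\tau'+\psi<2N<\omega M$, the sign word of $\sigma^{\tau'}$ is $\Gamma(i')$ with $i'=\lfloor(\tau'+\psi)/\omega\rfloor$. For given $\omega$ and $i'$, fewer than $2M$ phases are possible.

First consider pairs with $\tau+\psi<\omega M$. The sign word of $\sigma^\tau$ is then $\Gamma(i)$ with $i=\lfloor(\tau+\psi)/\omega\rfloor$. Since $\Gamma$ is a bijection, $i$ is determined by $i'$ and $Z$. We have $|d/\omega-(i-i')|<1$, so two periods $\omega_1,\omega_2$ that are possible for the same $i'$ satisfy
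\[
|\omega_1-\omega_2|<2\omega_1\omega_2/d<8M^2/d .
\]
This leaves at most $8M^2/d+1\le10M^2/d$ periods for each of the $M$ values of $i'$, and at most $20M^4/d$ pairs in total.

For pairs with $\tau+\psi\ge\omega M$, all signs of $\sigma^\tau$ are positive, so $Z$ determines $i'$. There are at most $2M^2\le4M^4/d$ such pairs.

Out of $MN=M^3/4$ pairs, the set $Z$ therefore occurs with probability at most $96M/d\le96M^{\beta^2-1}$. By Hoeffding's inequality~\cite{Hoe63}, at most $2^{Lk}\mathrm e^{-2\beta^2Lk}\le M^{(1-2\beta^2)L}$ subsets of the $Lk$ levels have size at most $(\frac12-\beta)Lk$. The probability that the two strategies differ on so few levels is thus at most
\[
M^{(1-2\beta^2)L}\bigl(96M^{\beta^2-1}\bigr)^L=96^LM^{-\beta^2L}\le96^LM^{-5}.
\]
There are at most $(8N+1)(N+1)\le M^4$ pairs $(\tau,\tau')$, and $96^L/M<1$. Hence, for some choice, all pairs differ on more than $(\frac12-\beta)Lk$ levels. Each such level contributes two vertices, and $2Lk=n-2$.
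\end{proof}

\subsection{Local Updates}
\label{ssec:local}

The next lemma shows that a run moves through the positions slowly.

\begin{lm}\label{lem:slow}
Take a ladder game with the periods and phases of Lemma~\ref{lem:code}, and let $s\ge0$ satisfy $s+10L\le(\frac12-\beta)(n-2)$. If $\sigma_0$ fits some $\tau\ge N$, then every run from $\sigma_0$ with factors in $[1,R]$ and $s$-local updates has more than $N/\Delta$ iterations.
\end{lm}
\begin{proof}
We first show by induction that every $\sigma_i$ fits some position. If $\sigma_i$ does, then Lemma~\ref{lem:fit}(2) and \eqref{eq:sandwich} give
\begin{equation}\label{eq:small}
f_{\sigma_i}(x_i)\le f^{\alpha_i}_{\sigma_i}(x_i)\le R\min_Hf_{\sigma_i}\le\eta .
\end{equation}
As $\sigma_{i+1}$ is better for $\alpha_i$, we get $\min_Hf_{\sigma_{i+1}}\le\eta$, so $\sigma_{i+1}$ fits some position by Lemma~\ref{lem:fit}(1). Thus \eqref{eq:small} holds throughout, and $\sigma_i$ fits $\tau_i=\pos(x_i)$.

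Next, we claim that $\dist(\sigma^{\tau_i},\sigma^{\tau_{i+1}})\le s+10L$. Under (L1), this distance is at most $2L+s+2L$. Under (L2), let $B$ be the basis and $x'$ the point from the definition, and let $\tau'=\pos(x')$. By \eqref{eq:small}, we have $f_{\sigma_{i+1}}(x')\le\eta$. So $\sigma_{i+1}$ fits both $\tau'$ and $\tau_{i+1}$, which gives $\dist(\sigma^{\tau'},\sigma^{\tau_{i+1}})\le4L$.

By Lemma~\ref{lem:fit}(1), only vertices tied at $\tau_i$ can have two edges in $B$. The $n$ edges of $B$ therefore leave at least $n-2L$ different vertices, and at least $n-2L-s$ vertices have an edge that is sharp at both $x_i$ and $x'$. If such a vertex is tied neither at $\tau_i$ nor at $\tau'$, then both $\sigma^{\tau_i}$ and $\sigma^{\tau'}$ select that edge. Hence $\dist(\sigma^{\tau_i},\sigma^{\tau'})\le s+6L$, and the claim follows.

With $\tau_{-1}=\tau$, the claim also holds for $i=-1$, since $\sigma_0$ fits both $\tau$ and $\tau_0$. Lemma~\ref{lem:code} now yields
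\[
\min\{\tau_{i+1},N\}>\min\{\tau_i,N\}-\Delta\qquad(i\ge-1).
\]
If the run stops in iteration $i$, then $x_i=\val(\G)$ and $\tau_i=0$, so that $(i+1)\Delta>N$.
\end{proof}

\begin{thm}\label{thm:lower}
Let $0<\varepsilon<\frac12$ and $L=\lceil20/\varepsilon^2\rceil$. For every sufficiently large $n\equiv2\pmod{2L}$ and every integer $R\ge1$, there are two sharp DPGs with $n$ vertices, out-degree at most two, and rational data of bit length polynomial in $n$ and $\log R$, with the following properties. Consider runs whose factors lie in $[1,R]$ and whose updates are all $(\frac12-\varepsilon)n$-local.
\begin{enumerate}
\item The first game has a uniform discount factor, and an initial strategy from which every such run has at least $2^{\varepsilon^4n/200}$ iterations.
\item The second game has two discount factors. From all but a fraction $4^{-L}<\varepsilon$ of the initial strategies, every such run whose first update is greedy has at least $2^{\varepsilon^4n/200}$ iterations.
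\end{enumerate}
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:code} with $\beta=\varepsilon/2$ and $k=(n-2)/(2L)$, and use the noise from Section~\ref{ssec:ladders} to make the games sharp. For large $n$, the value $s=(\frac12-\varepsilon)n$ meets the condition of Lemma~\ref{lem:slow}. As $L\le6/\beta^2$, we also have $N/\Delta=2^{\beta^2k-2}\ge2^{\varepsilon^4n/200}$ for large $n$. The first claim follows with the discount factor \eqref{eq:uniform} and $\sigma_0=\sigma^N$.

For the second claim, take $\mu=1/(10LR)$, and let $\lambda$ satisfy \eqref{eq:lambda} with equality. All but a fraction $4^{-L}$ of the strategies differ from $\sigma^0$ at one of the $2L$ vertices on level~$1$. Let $\sigma_0$ be such a strategy. We locate the minimiser $x_0$ of its objective function in three steps, each time changing the error of one vertex and keeping the other errors fixed.

First, $\err'(x_0)=0$. Otherwise, lower the positive error of a non-root vertex by a small $\rho>0$. This lowers the offset of its selected edge by $\rho$. The two vertices $l$ levels above it move by at most $\mu^l\rho$, so each of their offsets changes by at most $2\mu^l\rho$. The objective changes by at most $-\rho+4R\rho\mu/(1-\mu)<0$, a contradiction.

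Second, $t(x_0)\ge N$. Otherwise $S_1(t(x_0))<-1$ in all ladders, and $\diff_v(x_0)<0$ on level~$1$ by Lemma~\ref{lem:track}. Raise the value of $a_0$ by a small $\rho>0$. On level~$1$, no offset increases, and the offset of the selected edge drops by $\mu\rho$ wherever $\sigma_0$ differs from $\sigma^0$. Bounding the higher levels as before, the objective changes by at most
\[
R(1-\lambda)\rho-\mu\rho+\frac{4LR\mu^2\rho}{1-\mu}\le\Bigl(\frac1{32}-1+\frac49\Bigr)\mu\rho<0 .
\]

Third, $t(x_0)\le8N$. Otherwise all $\diff_v(x_0)$ are positive, so that the value of each $a_j$ is given by its left edge and that of each $b_j$ by its right edge. Slightly lowering a positive root error then lowers every $\diff_v$, and strictly lowers the objective.

Thus $\pos(x_0)\ge N$, and $\err(x_0)\le\eta/R$ by \eqref{eq:lambda}. As the first update is greedy, one of $\sigma_0$ and $\sigma_1$ minimises $\sigma\mapsto f^{\alpha_0}_\sigma(x_0)$, and this minimum is at most $R\,\err(x_0)\le\eta$. That strategy fits $\pos(x_0)$ by Lemma~\ref{lem:fit}(1), and Lemma~\ref{lem:slow} applies to the run from there.
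\end{proof}

The lemmas hold for all noise up to $\zeta$. Sufficiently small random noise on the weights, and random factors from $[1,R]$, therefore do not shorten the runs. Combining the two theorems gives:

\begin{crl}
Fix $0<\varepsilon<\frac12$ and any improvement rule with unit offset factors whose updates on sharp games are greedy and $(\frac12-\varepsilon)|V|$-local. Over all initial strategies and all sharp DPGs with at most $n$ vertices and a uniform discount factor, its worst-case number of iterations is $2^{\Theta(n)}$.
\end{crl}

\subsection{Inner Point Methods}
\label{ssec:inner}

An inner point version of objective improvement would trace a polygonal path in $H$ while reducing the error. We bound the number of segments of any such path along which the error stays controlled. Counting segments in this way follows the lower bound of Allamigeon, Benchimol, Gaubert, and Joswig for linear programming~\cite{ABGJ18}. One ladder is enough here.

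\begin{thm}\label{thm:inner}
For every even $n\ge8$ and every integer $R\ge1$, there are a DPG with $n$ vertices, out-degree at most two, a uniform discount factor, and bit length polynomial in $n$ and $\log R$, and a point $z$ in the interior of $H$, with the following property. Every polygonal path in $H$ that starts at $z$, has error at most $R\,\err(z)$ at all its points, and ends with error at most $\err(z)/4$, has at least $2^{n/2-3}/n$ segments.
\end{thm}
\begin{proof}
Take $L=1$, $\omega=M$, $\psi=0$, the discount factor \eqref{eq:uniform}, and no noise. Let $z=x^N+\rho\chi$ for a small $\rho>0$. All offsets at $z$ are positive, $t(z)>N$, and $\err(z)\le2(1-\lambda)N$. By \eqref{eq:lambda}, the error is at most $\eta$ along the path. As $\err(x)\ge(1-\lambda)t(x)$, the path ends with $t\le N/2$.

The path therefore contains a point with $t=(i+\frac12)M$ for each of the $M/8$ integers $i$ with $M/8\le i<M/4$. By Lemmas~\ref{lem:fold}(3) and~\ref{lem:fit}(1), the values $\diff_{a_1},\ldots,\diff_{a_k}$ are non-zero at this point and have the signs $\Gamma(i)$. These words are pairwise different. Each $\diff_{a_j}$ is affine, and so changes its sign at most once on a segment. A segment thus contains at most $k+1$ of the points, and there are at least $2^{k-3}/(k+1)=2^{n/2-3}/n$ segments.
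\end{proof}

\subsection{Larger Updates and Unbounded Factors}
\label{ssec:limits}

We finally show that neither restriction in Theorem~\ref{thm:lower} can be dropped. We need that single switches suffice in sharp games. The argument is essentially that of \cite[Lemma~2 and Theorem~2]{DDS23}.

\begin{lm}\label{lem:single}
In a sharp DPG with fixed factors $\alpha$, every strategy $\sigma$ that is not co-optimal has a better strategy at distance $1$.
\end{lm}
\begin{proof}
Let $x$ be an optimal corner for $f^\alpha_\sigma$. If some vertex has a sharp edge while its selected edge is not sharp, we switch to the sharp edge. Otherwise, consider the subgame formed by the sharp edges and the edges of $\sigma$. Let $x'$ be its valuation and $\sigma'$ a co-optimal strategy for it. Wherever $\sigma$ and $\sigma'$ differ, both edges are sharp at $x$, so $f^\alpha_{\sigma'}(x)=f^\alpha_\sigma(x)>0=f^\alpha_{\sigma'}(x')$. As $x'$ satisfies all inequations that are sharp at $x$, the direction $x'-x$ is feasible at $x$ and decreases $f^\alpha_{\sigma'}$.

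Since the game is sharp, the feasible directions are generated by $n$ directions, each of which keeps all sharp edges but one sharp. One of them, which releases an edge $e$, decreases $f^\alpha_{\sigma'}$. Let $\sigma''$ agree with $\sigma'$ at the source of $e$, and with $\sigma$ elsewhere. Along this direction, $f^\alpha_{\sigma''}$ equals $f^\alpha_{\sigma'}$. Hence $\sigma''$ is better than $\sigma$.
\end{proof}

\begin{thm}\label{thm:half}
Let $\varepsilon>0$, and consider a sharp DPG with $n\ge2$ vertices, out-degree at most two, and fixed offset factors. From every initial strategy, there is a run of at most $2+1/\varepsilon$ iterations that switches at most $(\frac12+\varepsilon)n$ edges in each update.
\end{thm}
\begin{proof}
Put $d=(\frac12+\varepsilon)n$. By Lemma~\ref{lem:single}, there is a run with at most $d$ switches per update. Let $\sigma_0,\ldots,\sigma_\ell$ be a shortest one. Being better is transitive, so $\sigma_0,\sigma_2,\sigma_4,\ldots$ have pairwise distances greater than $d$. Plotkin's bound~\cite{Plo60} states that a binary code of length $n$ with distances at least $d>n/2$ has at most $2d/(2d-n)$ words. Thus $\lfloor\ell/2\rfloor+1\le1+1/(2\varepsilon)$, which gives $\ell+1\le2+1/\varepsilon$.
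\end{proof}

Without a bound on the factors, any strategy can lead directly to the valuation. This is an instance of the semipositivity of P-matrices~\cite{CPS92}, whose connection to discounted games is due to Jurdzi\'nski and Savani~\cite{JS08}.

\begin{thm}\label{thm:factors}
For every DPG and every joint strategy $\sigma$, there are offset factors $\alpha$ for which $\val(\G)$ is the only minimiser of $f^\alpha_\sigma$ over $H$. With these factors, a greedy run from $\sigma$ has at most two iterations.
\end{thm}
\begin{proof}
For a joint strategy $\pi$, let $A_\pi$ be the linear part of $x\mapsto(\off(x,\pi(v)))_{v\in V}$. If $z\ne0$ and $|z(v)|$ is maximal, then $(A_\pi z)(v)$ is non-zero and has the sign of $\chi(v)z(v)$, for every $\pi$. In particular, $A_\pi$ is invertible.

Let $\pi$ be co-optimal and $K=A_\sigma A_\pi^{-1}$. There is no non-zero $y\ge0$ with $Ky\le0$, as $z=A_\pi^{-1}y$ would contradict this sign property. By Ville's theorem of the alternative~\cite{CPS92}, some $\alpha\ge0$ therefore makes all entries of $\alpha^{\mathsf T}K$ positive. After a small perturbation, $\alpha$ is positive as well. Give each edge the factor of its source. Then
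\[
f^\alpha_\sigma(x)-f^\alpha_\sigma(\val(\G))=\alpha^{\mathsf T}K\,\bigl(\off(x,\pi(v))\bigr)_{v\in V},
\]
which is positive for all $x\in H$ other than $\val(\G)$. If the run does not stop in its first iteration, the greedy update at $\val(\G)$ selects a co-optimal strategy.
\end{proof}

\section{Discussion}
\label{sec:discuss}

In strategy improvement, a short improving sequence of single switches always exists, and the difficulty lies in finding it. In objective improvement, such a sequence need not exist, even when almost half of the vertices may be switched at once. No pivoting rule built from the local updates of~\cite{DDS23} can therefore be polynomial in the worst case, regardless of its memory, randomness, or computing power, as long as its offset factors stay in a range of polynomial bit length that depends on $n$ alone.

The ladder games are acyclic apart from two self-loops, so they are easy to solve by other means. What makes them hard is that the objective gives little weight to the errors at the roots. A polynomial variant has to make large updates, give up the decrease of the objective, or let the range of its factors grow with the numerical data of the game. Theorem~\ref{thm:factors} shows that good factors always exist, but its proof uses a co-optimal strategy. Whether a simple rule can learn such factors during the run is open. So are the exact base of the exponential and the threshold for out-degrees greater than two.

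\end{document}
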